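\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Act}{\mathbb{A}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\diamond$\medskip}

\title{Short Satisficing Paths, Slow Learning:\\
Communication Complexity of Many-Action Games\\
with the Induced Subgame Property}
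\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A game has the \emph{induced subgame property} (ISP) if exactly one pure Nash
equilibrium remains whenever the actions of any set of players are fixed. In an
$n$-player game with the ISP, every action profile is joined to the equilibrium
by a satisficing path of at most $n$ steps. In this paper, we show that players
who know only their own rewards cannot, in general, find the equilibrium quickly.
For general-sum ISP games with $n\ge2$ players and $m\ge(5n)^9$ actions each, we
prove that the worst-case randomized communication complexity of finding the
equilibrium lies between $(m/(5n)^9)^{n-1}$ and $75\,m^{n-1}$ bits. It is
therefore $\Theta(m^{n-1})$ for each fixed $n$, and it is $2^{\Omega(n\log n)}$
already for polynomially many actions. In this range of $m$, every uncoupled
learning procedure is slow on some ISP game, and satisficing with inertia has the
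best worst-case expected hitting time up to a factor $n^{O(n)}m\log m$.
\end{abstract}

\section{Introduction}

This paper determines, for games with sufficiently many actions, how much
communication is needed to find a pure Nash equilibrium when every induced
subgame has exactly one. This condition is the \emph{induced subgame property}
(ISP) of Yongacoglu, Hickey, Arslan, Pavel and Y\"uksel \cite{GenWAG}. They proved
that it makes a game \emph{generalized weakly acyclic}: equilibrium can be reached
from any action profile along a \emph{satisficing path}, in which best responding
players keep their actions and the remaining players may move arbitrarily. It
follows that a simple win-stay, lose-shift process converges almost surely.

Path conditions of this kind support many convergence theorems in multi-agent
learning \cite{FY,GL,YAY,Paths}. Such theorems leave open whether the structure
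that gives convergence can also give fast convergence, perhaps under a more
sophisticated algorithm. The ISP is a favourable test case. It is the most
restrictive of the $n$-player subgame conditions in \cite{GenWAG}, and it yields
paths of length at most $n$. Moreover, whenever a group of players stops revising,
the others face a game with one well-defined solution. We show that this
structure does not make learning fast. Our lower bound holds for all
\emph{uncoupled} procedures \cite{HMC}, in which each player initially knows only
its own reward function, with no limit on memory, computation or signalling.

Communication complexity was proposed as a lower bound on learning time by
Conitzer and Sandholm \cite{CS}. Hart and Mansour \cite{HM} proved that reaching
pure equilibrium in general $n$-player games takes exponential communication, and
strong lower bounds are also known for approximate equilibria \cite{BR} and for
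potential games \cite{BDN}. These results do not require the subgames to have
unique equilibria, and that requirement is an obstacle to the usual method of
hiding one equilibrium in a game that otherwise has none. Under the ISP, each
subgame that misses the hidden profile must have an equilibrium of its own, and
each subgame that contains it must have no other. The hidden profile thus leaves
traces in subgames of every size, and all of these traces must be hidden as well.

Two related classes of games should be distinguished from ours. Fabrikant, Jaggard
and Schapira \cite{FJS} proved weak acyclicity under the stronger hypothesis that
equilibrium is unique after \emph{any} restriction of the action sets. With two
actions per player, both hypotheses describe the unique sink orientations of the
cube \cite{SW}. For these, the almost quadratic query lower bound of Schurr and
Szab\'o \cite{SS} was recently improved to almost cubic \cite{Cubic} and to
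superpolynomial \cite{Superpoly}. Our theorem needs many actions and does not
improve those bounds. In its own range, it has the optimal exponent of $m$, and it
concerns communication, which is a more powerful resource than queries.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item[(i)] In Theorem~\ref{thm:main}, we show that for $n\ge2$ and $m\ge(5n)^9$,
the randomized communication complexity of finding the equilibrium of an ISP game
is $m^{n-1}$ up to a factor $n^{O(n)}$. For comparison,
$m^{n-1}\lceil\log_2m\rceil$ bits let a player disclose its entire best response
function.
\item[(ii)] In Section~\ref{sec:structure}, we construct a large family of ISP
games in which the equilibria of different subgames can be placed almost
independently. The main tool is a selection lemma for the faces of a grid
(Lemma~\ref{lem:selector}).
\item[(iii)] In Section~\ref{sec:learning}, we deduce, for the same range of $m$,
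a worst-case lower bound on the hitting time of every uncoupled learning
procedure. Satisficing with inertia meets this bound up to a factor
$n^{O(n)}m\log m$.
\end{itemize}

\section{Normal-Form Games and Communication}\label{sec:model}

We consider games $\Gamma$ with players $[n]=\{1,\dots,n\}$, $n\ge2$, who share an
action set $\Act$ of size $m$. The set of action profiles is $\bA=\Act^n$, and
player $i$ has a reward function $r^i:\bA\to\mathbb{R}$.

\medskip
\noindent\textbf{Notation.} Player $i$ is \emph{satisfied} at
$\ba=(a^i,\ba^{-i})$ if $a^i$ maximizes $r^i(\cdot,\ba^{-i})$, and $\Sat(\ba)$ is
the set of satisfied players. A \emph{face} $F$ of a product set is obtained by
fixing some coordinates and leaving the others unrestricted. We write $S(F)$ for
the set of unrestricted, or \emph{free}, coordinates, and call $|S(F)|$ the
dimension of $F$. A face of dimension one is a \emph{line}. The faces of $\bA$
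correspond to the induced subgames of $\Gamma$. An \emph{equilibrium of $F$} is a
profile $\ba\in F$ with $S(F)\subseteq\Sat(\ba)$.

\begin{definition}
A game has the \emph{induced subgame property} (ISP) if every face of $\bA$ has
exactly one equilibrium. The equilibrium of $\bA$ itself is denoted $\ba_\star$.
\end{definition}

In \cite{GenWAG}, these equilibria are also required to be strict. This is
automatic, since uniqueness on lines says that best responses are unique. The next
observation is implicit in \cite{GenWAG}.

\begin{lemma}\label{lem:short}
In an ISP game, every $\ba\ne\ba_\star$ has an unsatisfied player $i$ with
$a^i\ne a^i_\star$. Hence a satisficing path of at most $n$ steps leads from $\ba$
to $\ba_\star$.
\end{lemma}

\pf The smallest face containing $\ba$ and $\ba_\star$ has $\ba_\star$ as its only
equilibrium, so one of its free players $i$ is unsatisfied at $\ba$. Switch this
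player to $a^i_\star$ and repeat. \done

\noindent\textbf{Description of a protocol.} Player $i$ is given $r^i$, and all
players see a common random string. They write bits on a public board. The board
and the random string determine who writes next, and the bit written by player $i$
may also depend on $r^i$. The final contents of the board form the
\emph{transcript}, which together with the random string determines an output in
$\bA$. The \emph{cost} of a protocol is the largest number of bits it can write.
Let $\CC(n,m)$ be the least cost of a protocol that outputs $\ba_\star$ with
probability at least $2/3$ in every ISP game with $n$ players and $m$ actions.

We can now state the main result.

\begin{theorem}\label{thm:main}
For all $n\ge2$ and $m\ge(5n)^9$,
\[
\left(\frac{m}{(5n)^9}\right)^{n-1}\le\ \CC(n,m)\ \le\ 75\,m^{n-1}.
\]
The lower bound holds even for protocols that are only required to succeed in ISP
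games with rewards in $\{0,1\}$.
\end{theorem}

The lower bound is proved in Sections~\ref{sec:structure} and~\ref{sec:lower}, and
the upper bound in Section~\ref{sec:upper}.

\section{A Family of Games with the Induced Subgame Property}\label{sec:structure}

An equilibrium of a face is also an equilibrium of every smaller face through it.
Equilibria chosen for different faces can therefore collide in a common subface.
We first construct a public coordinate system that controls these collisions.

\subsection{Selecting a Point in Every Face}

\begin{lemma}\label{lem:selector}
Let $q=10n^2$. One can select a point $\sigma(F)\in F$ in each face $F$ of $[q]^n$
of positive dimension so that the following holds. For every face $G$, including
those of dimension zero, at most one face $F\supsetneq G$ has $\sigma(F)\in G$.
\end{lemma}

\pf We choose the points at random, one face at a time, in a fixed order of
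nonincreasing dimension. Let $F$ be the current face, $S=S(F)$ and $k=|S|$. Call
$x\in F$ \emph{forbidden} if, for some earlier face $F'$, a common proper subface
of $F$ and $F'$ contains both $x$ and $\sigma(F')$. This requires $\sigma(F')\in
F$. It also requires $R:=S(F')\ne S$, because distinct faces with the same free
set are disjoint. There are two cases.

\emph{Case 1:} $S\subsetneq R$. Then $F\subsetneq F'$, and $x$ agrees with
$\sigma(F')$ in some coordinate of $S$. If no forbidden point has yet been chosen,
there is at most one such $F'$. It forbids at most a fraction $n/q\le1/6$ of $F$.

\emph{Case 2:} $S\not\subseteq R$. Then $x$ agrees with $\sigma(F')$ on
$S\setminus R$. The fraction of $F$ forbidden in this way is at most
\[
\ell(F):=\sum_{F'\text{ earlier},\ S\not\subseteq S(F')}
\mathbf{1}\{\sigma(F')\in F\}\;q^{-|S\setminus S(F')|}.
\]

If $\ell\le1/3$ at $F$ and at all earlier faces, choose $\sigma(F)$ uniformly among
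the points that are not forbidden. These make up at least half of $F$. Otherwise,
choose $\sigma(F)$ uniformly in $F$. In either event, no point has conditional
probability greater than $2/|F|$. It suffices to show that, with positive
probability, $\ell(F)\le1/3$ for all $F$.

Fix $F$ and a free set $R$ occurring in $\ell(F)$. Put $a=|S\setminus R|$ and
$b=|R\setminus S|$, so that $1\le a\le b$. Exactly $q^a$ faces with free set $R$
meet $F$. Each selects a point of $F$ with conditional probability at most
$2q^{-b}$, and then contributes at most $q^{-a}$. For a given $b$, there are at
most $\binom{n-k}{b}k^b$ choices of $R$. The sum of these probability bounds,
weighted by the contributions, is thus at most
\[
\mu:=2\sum_{b\ge1}\binom{n-k}{b}\frac{k^b}{q^b}
\le2\big(e^{k(n-k)/q}-1\big)\le2\big(e^{1/40}-1\big).
\]
Each term of $q\,\ell(F)$ lies in $[0,1]$, where $e^t\le1+(e-1)t$. Successive
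conditioning gives $\ee\,e^{q\ell(F)}\le e^{(e-1)q\mu}\le e^{q/10}$, and so
$\pp(\ell(F)>1/3)\le e^{-7n^2/3}$. The number of faces is $(q+1)^n\le e^{2n^2}$,
and a union bound completes the proof. \done

We fix such a map $\sigma$. Taking $G$ to be a single point shows that $\sigma$ is
injective.

\subsection{Games Defined by Marks}

Let $p\ge3$ be an integer and take
\[
\Act=[q]\times\zz_p\times\zz_{2n},\qquad |\Act|=20n^3p .
\]
We call the three components of an action its \emph{tag}, \emph{label} and
\emph{slot}. Keeping only the tags maps a face $F$ of $\bA$ to a face $\bar F$ of
$[q]^n$ with the same free set.

For a face $F$ of dimension at least two, let
\[
U(F)=\Big\{u\in\zz_p^{S(F)}:\ \sum_{i\in S(F)}u^i=0\Big\}.
\]
A pair $(F,u)$ with $u\in U(F)$ is a \emph{site} of $F$. For $s\in\zz_{2n}$, let
$\ba(F,u,s)$ be the profile of $F$ in which each free player $i$ uses the action
$(\sigma(\bar F)^i,u^i,s)$.

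\begin{definition}
A face $F$ is a \emph{parent} of a face $G$ if $G\subsetneq F$ and $G$ contains
$\ba(F,u,s)$ for some $u$ and $s$. For each such $u$, we say that $G$ \emph{hangs
from} the site $(F,u)$. If $G$ also has dimension at least two, it is a
\emph{child} of $F$.
\end{definition}

\begin{lemma}\label{lem:parent}
Every face has at most one parent. If a line has parent $F$, it contains
$\ba(F,u,s)$ for exactly one pair $(u,s)$.
\end{lemma}

\pf If $F$ is a parent of $G$, then $\bar G\subsetneq\bar F$ and $\sigma(\bar
F)\in\bar G$. By Lemma~\ref{lem:selector}, this determines $\bar F$, hence $S(F)$,
and hence $F$, since $F\supseteq G$. A line in $F$ fixes the actions of all but one
of the players in $S(F)$. These actions determine $s$ and, as the labels sum to
zero, also $u$. \done

At each site $(F,u)$, each player $i\in S(F)$ privately holds a \emph{mark}
$X^i(F,u)\in\zz_{2n}$. The marks define a game as follows. On each line $L$ with
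free player $i$, one profile is \emph{preferred}:
\begin{itemize}
\item[1.] if $L$ has a parent $F$ and contains a profile $\ba(F,u,s)$ with
$X^i(F,u)=s$, this profile is preferred;
\item[2.] otherwise, the preferred profile is the one in which $i$ uses
$(\sigma(\bar L)^i,0,0)$.
\end{itemize}
We set $r^i=1$ at the preferred profile of $L$ and $r^i=0$ elsewhere on $L$. This
is well defined by Lemma~\ref{lem:parent}, and $r^i$ depends only on the marks of
player $i$.

Call a site \emph{aligned} if all of its marks are equal, and \emph{scattered} if
they are pairwise distinct. If $(F,u)$ is aligned with common mark $s$, then
$\ba(F,u,s)$ is a \emph{meeting point} of $F$. A face of dimension at least two is
\emph{covered} if it has a parent and contains a meeting point of that parent.

\begin{proposition}\label{prop:isp}
Suppose that every site is aligned or scattered, that covered faces have no aligned
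site, and that every other face of dimension at least two has exactly one. Then the
game has the ISP, and $\ba_\star$ is the meeting point of $\bA$.
\end{proposition}

\pf Points and lines have exactly one equilibrium by construction.

Suppose that player $i$ is satisfied at $\ba$. By the definition of $r^i$, the tag
vector of $\ba$ equals $\sigma(\bar H_i)$ for a face $H_i\ni\ba$ with $i\in
S(H_i)$: this is the face $F$ under rule~1 and the line $L$ under rule~2. Since
$\sigma$ is injective, $H_i$ is the same for all satisfied players. Thus, if at
least two players are satisfied, rule~1 applies to each of them, and
\[
\ba=\ba(F,u,s),\qquad \Sat(\ba)=\{i\in S(F):X^i(F,u)=s\}
\]
for some site $(F,u)$ and slot $s$. This site is not scattered, so it is aligned.
The profiles with at least two satisfied players are therefore exactly the meeting
points, and a meeting point of $F$ has satisfied set $S(F)$.

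It follows that the equilibria of a face $G$ of dimension at least two are the
meeting points of faces $F\supseteq G$ that lie in $G$. Such an $F$ is either $G$
or its parent. The hypotheses leave exactly one such point. Finally, $\bA$ has no
parent, so it is not covered. \done

\section{The Communication Lower Bound}\label{sec:lower}

We use the information complexity method of Bar-Yossef, Jayram, Kumar and Sivakumar
\cite{BJKS}. The idea of comparing two legal inputs through an input that contains
both of their hidden solutions is adapted from lower bounds for AND--OR trees
\cite{JKS,JKR,LS}. In our setting there are $n$ parties, and moving one meeting
point changes many subgames at once. We therefore carry out the comparison for a
whole generation of faces simultaneously.

\subsection{Distances Between Transcripts}

The Hellinger distance $h(P,Q)\ge0$ between probability vectors is given by
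\[
h(P,Q)^2=\tfrac12\sum_t\big(\sqrt{P(t)}-\sqrt{Q(t)}\big)^2=1-\sum_t\sqrt{P(t)Q(t)}.
\]
We use three standard facts: $h$ is a metric, total variation distance is at most
$\sqrt2\,h$, and $h^2$ is at most the Kullback--Leibler divergence. The next lemma
is a form of the cut-and-paste and Pythagorean lemmas \cite{BJKS,Jayram}.

\begin{lemma}\label{lem:hellinger}
Let $P_x(t)=\prod_{i}g_i(t,x^i)$, with $g_i\ge0$, be a probability vector for every
$x=(x^1,\dots,x^n)$ in a product set. Write $h(x,y)=h(P_x,P_y)$. Then
\[
h(x,y)\ \le\ \sum_{i=1}^n h\big(x,(y^i,x^{-i})\big)\ \le\ \sqrt2\,n\,h(x,y).
\]
\end{lemma}

\pf Let $x_A$ agree with $y$ on $A\subseteq[n]$ and with $x$ elsewhere. For disjoint
$A$ and $B$, we have $P_xP_{x_{A\cup B}}=P_{x_A}P_{x_B}$ pointwise. Hence
\begin{equation}\label{eq:cut}
h(x,x_{A\cup B})=h(x_A,x_B)\le h(x,x_A)+h(x,x_B),
\end{equation}
and the first inequality follows by induction. For nonnegative numbers,
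\[
(\alpha-\alpha')^2(\beta^2+\beta'^2)\le
(\alpha\beta-\alpha'\beta')^2+(\alpha'\beta-\alpha\beta')^2,
\]
since the two sides differ by $2\alpha\alpha'(\beta-\beta')^2$. Let
$\alpha^2,\alpha'^2$ be the factors of player $i$ at $x$ and $y$, and let
$\beta^2,\beta'^2$ be the products of the other factors. Summing over $t$ and using
the equality in \eqref{eq:cut} gives $h(x,x_{\{i\}})^2\le2h(x,y)^2$. \done

\subsection{A Random Game and Its Skeleton}

Draw the following variables independently and uniformly:
\begin{itemize}
\item for each face $F$ of dimension at least two, an ordered pair $(u_F,u'_F)$ of
elements of $U(F)$ that differ in every coordinate;
\item for each site $v=(F,u)$, a \emph{shift} $s_v\in\zz_{2n}$ and a vector of
\emph{bits} $\xi_v\in\{0,1\}^{S(F)}$.
\end{itemize}
Assign marks in order of decreasing dimension. At a site $v$ of $F$, put
\begin{equation}\label{eq:marks}
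X^i(v)=
\begin{cases}
s_v,&\text{if $v=(F,u_F)$ and $F$ is not covered},\\
s_v+2i+\xi^i_v,&\text{otherwise},
\end{cases}
\qquad i\in S(F).
\end{equation}
The site is aligned in the first case and scattered in the second, so the game has
the ISP by Proposition~\ref{prop:isp}. Its equilibrium has label vector $u_{\bA}$.
The variables $u'_F$ do not affect the game and serve only in the analysis.

Consider a protocol of cost $c$ that succeeds with probability at least $2/3$ in
each of these games. By averaging, we may fix its random string so that it succeeds
with probability at least $2/3$ in the random game. Its transcript $\Pi$ is then a
function of the marks, with entropy at most $c$ bits. The protocol can be run on
arbitrary marks, whether or not they satisfy the hypotheses of
Proposition~\ref{prop:isp}.

\begin{definition}
The \emph{skeleton} $\KK$ is the smallest set of faces that contains $\bA$ and,
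with each $F$, all children hanging from $(F,u_F)$ or $(F,u'_F)$. Let $J$ be the set
of sites $(F,u_F)$ and $(F,u'_F)$ with $F\in\KK$. For $v\in J$, the \emph{branch}
$J(v)$ consists of $v$ and all sites of $J$ that belong to children hanging from $v$
or to their descendants.
\end{definition}

Since $u_F$ and $u'_F$ differ in every coordinate, no child hangs from both of the
corresponding sites. With Lemma~\ref{lem:parent}, this shows that $\KK$ is a tree
and that the two branches at a face are disjoint. Note that $\KK$ and $J$ depend
only on the unordered pairs $\{u_F,u'_F\}$.

Let the \emph{background} $\BB$ consist of all the unordered pairs, their orders at
faces outside $\KK$, and the shifts at sites outside $J$. Let $\omega$ consist of
the orders at faces in $\KK$, together with the shifts and bits at sites in $J$. The
pair $(\BB,\omega)$ determines the marks on $J$, which we denote by $X$.

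The background alone determines which sites outside $J$ are aligned. Indeed, those
that belong to a face of $\KK$ are scattered. A face outside $\KK$ is not covered if
it has no parent or if its parent is in $\KK$, and the status of every other face
outside $\KK$ follows from $\BB$ by downward induction. Given $\BB$, the marks of
player $i$ outside $J$ are thus a function of that player's own bits. They are
independent of the other players' marks and of $\omega$.

For an arbitrary assignment $x=(x^1,\dots,x^n)$ of marks on $J$, let $P_x$ be the
law of $\Pi$ given $\BB$ when the marks on $J$ are set to $x$. The inputs that
produce a given transcript form a product set across players. Hence $P_x$ has the
form required in Lemma~\ref{lem:hellinger}, and we write $h(x,y)=h(P_x,P_y)$.

\subsection{Relocating Equilibria}

Let $\GG_0=\{\bA\}$, and let $\GG_{l+1}$ consist of the children hanging from the
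sites $(F,u'_F)$ with $F\in\GG_l$. None of these faces is covered. Dimensions
decrease at each step, so $\GG_{n-1}=\varnothing$. For $0\le l\le n-1$, define
\[
V_l=\{(F,u'_F):F\in\GG_0\cup\dots\cup\GG_{l-1}\},\qquad
R_l=V_l\cup\bigcup_{F\in\GG_l}\big(J(F,u_F)\cup J(F,u'_F)\big).
\]
We call the elements of $V:=V_{n-1}$ \emph{spare sites}. They are all scattered.
We have $R_0=J$, $R_{n-1}=V$, and
\begin{equation}\label{eq:regions}
R_{l+1}=V_l\cup\bigcup_{F\in\GG_l}J(F,u'_F),\qquad 0\le l\le n-2.
\end{equation}

For each $l$, form $\omega_l$ from $\omega$ by the following operations:
\begin{itemize}
\item[1.] exchange $u_F$ and $u'_F$ at every $F\in\GG_l$;
\item[2.] redraw the orders at all proper descendants of these faces in $\KK$;
\item[3.] redraw the shifts and bits at all sites of $R_l$.
\end{itemize}
Let $Y_l$ be the marks on $J$ determined by $(\BB,\omega_l)$, and put
$\Delta_l=\ee\,h(X,Y_l)$. We record three properties of this coupling.

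First, $(\omega,\omega_l)$ is exchangeable given $\BB$. Indeed, the orders on
$\GG_0,\dots,\GG_{l-1}$ are unchanged and determine $\GG_l$ and $R_l$. Given these
orders, each remaining variable is kept, or redrawn, or is a fair binary choice that
is reversed.

Second, $Y_l=X$ outside $R_l$. The sites of $J\setminus R_l$ form the branches
$J(F,u_F)$ with $F\in\GG_0\cup\dots\cup\GG_{l-1}$. Each such $F$ remains uncovered,
and no variable in these branches is changed.

Third, given $(\BB,\omega)$, the marks $Y_l^i$ of any \emph{one} player $i$ on $R_l$
are independent and uniform. To see this, reveal the new orders, and then reveal the
sites in order of decreasing dimension. Which case of \eqref{eq:marks} applies at a
site is known before its shift is revealed, and in both cases the fresh shift makes
the mark of player $i$ uniform.

\begin{lemma}\label{lem:relocate}
We have $\Delta_0\ge1/(3\sqrt2)$, and $\Delta_l\le2\sqrt2\,n\,\Delta_{l+1}$ for
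$0\le l\le n-2$.
\end{lemma}

\pf The equilibrium has label vector $u_{\bA}$ under $\omega$ and $u'_{\bA}$ under
$\omega_0$. The event that the output has label vector $u_{\bA}$ therefore has
average probability at least $2/3$ under $P_X$ and at most $1/3$ under $P_{Y_0}$.
The expected total variation distance is at least $1/3$, which proves the first
claim.

For the second claim, let $X^{(i)}$ be obtained from $X$ by replacing the marks of
player $i$ on $R_{l+1}$ with fresh independent uniform marks, and put
\[
\delta=\sum_{i=1}^n\ee\,h(X,X^{(i)}).
\]
Given $(\BB,\omega)$, the assignment $X^{(i)}$ has the same law as
$(Y^i_{l+1},X^{-i})$. The second inequality of Lemma~\ref{lem:hellinger} gives
$\delta\le\sqrt2\,n\,\Delta_{l+1}$.

We now interpolate between $X$ and $Y_l$. With branches named according to $\omega$,
define marks $Z$ on $J$ by
\[
Z=
\begin{cases}
X&\text{on }J(F,u_F),\ F\in\GG_l,\\
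Y_l&\text{on }J(F,u'_F),\ F\in\GG_l,\\
\text{fresh independent uniform marks}&\text{on }V_l,\\
X=Y_l&\text{on }J\setminus R_l.
\end{cases}
\]
Under $Z$, both skeleton sites of each $F\in\GG_l$ are aligned. The resulting game
need not have the ISP, and we assume nothing about the output of the protocol there.

By \eqref{eq:regions}, $Z$ agrees with $X$ outside $R_{l+1}$. Given $(\BB,\omega)$,
the marks $Z^i$ of any one player on $R_{l+1}$ are independent and uniform. Thus
$(Z^i,X^{-i})$ has the same conditional law as $X^{(i)}$, and the first inequality of
Lemma~\ref{lem:hellinger} gives $\ee\,h(X,Z)\le\delta$. The definition of $Z$ is
unchanged when $\omega$ and $\omega_l$ are interchanged, so exchangeability gives
$\ee\,h(Y_l,Z)\le\delta$ as well. Hence $\Delta_l\le2\delta$. \done

\subsection{Information About the Spare Sites}

By Lemma~\ref{lem:relocate}, a successful protocol must be sensitive to the marks at
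the spare sites. These sites are chosen by the variables $u'_F$, which the players
never see. We show that such sensitivity requires a long transcript.

Let $\DD$ consist of all the variables $u_F$ and all the shifts. Below,
$I_{\DD}$ denotes mutual information, in bits, under the conditional law of
$(\xi,\Pi)$ given $\DD$. This law does not change if we also condition on the
variables $u'_F$. Accordingly, the sets $J$ and $V$ are treated as fixed inside
$I_{\DD}$, and outer expectations average over $\DD$ and the $u'_F$.

\begin{lemma}\label{lem:information}
$\ee\,I_{\DD}(\Pi;\xi_V\mid\xi_{J\setminus V})\le c\,(p-2)^{-(n-1)}$.
\end{lemma}

\pf Fix $\DD$. The differences $u'_F-u_F$ are independent, and each is uniform among
the elements of $U(F)$ with no zero coordinate. If $F$ has dimension $k$, there are at
least $(p-1)^{k-2}(p-2)$ such elements. At most $(p-1)^{k-a-1}$ of them take
prescribed values on $a$ given coordinates, where $1\le a\le k-1$. So $u'_F$ takes
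prescribed values on $a$ coordinates with probability at most $(p-2)^{-a}$.

A site $v=(F,u)$ can be spare only if $F$ descends from $\bA$ along its unique chain
of parents $\bA=F_0\supsetneq\dots\supsetneq F_l=F$. Let $k_j$ be the dimension of
$F_j$. For $v$ to be spare, $u'_{F_j}$ must take prescribed values on $k_j-k_{j+1}$
coordinates for each $j<l$, and $u'_F$ must equal $u$. Therefore
\begin{equation}\label{eq:spread}
\pp(v\in V\mid\DD)\le(p-2)^{-(n-k_l)}\,(p-2)^{-(k_l-1)}=(p-2)^{-(n-1)}.
\end{equation}

Call $v$ \emph{eligible} if the probability in \eqref{eq:spread} is positive. Every
site of $J\setminus V$ lies in some branch $J(F,u_F)$. Such a site could be spare only
if $u'_F$ agreed with $u_F$ in some coordinate, so it is not eligible. Order all sites
of the game, in a way depending only on $\DD$, with the ineligible ones first. Put
$b_v=I_{\DD}(\Pi;\xi_v\mid\xi_{<v})$. The chain rule gives $\sum_vb_v\le c$.

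The vectors $\xi_v$ are independent, so conditioning on additional ones cannot
decrease the information that $\Pi$ carries about a given one. Hence
\[
I_{\DD}(\Pi;\xi_V\mid\xi_{J\setminus V})
=\sum_{v\in V}I_{\DD}\big(\Pi;\xi_v\mid\xi_{J\setminus V},\,\xi_{\{w\in V:w<v\}}\big)
\le\sum_{v\in V}b_v .
\]
Averaging with \eqref{eq:spread} proves the lemma. \done

\begin{lemma}\label{lem:base}
$\Delta_{n-1}^2\le8n^2\,(8n^4)^{n-1}\,c\,(p-2)^{-(n-1)}$.
\end{lemma}

\pf We first count the spare sites. Given the variables $u'_F$, a face of $\GG_l$ is
specified by a chain of free sets $[n]=S_0\supsetneq\dots\supsetneq S_l$ and one slot
for each step, where $l\le n-2$. The chain is determined by the last index at which
each player is free. Thus
\[
|V|\le n^n(2n)^{n-2}=\tfrac12(2n^2)^{n-1}.
\]

Fix $v\in V$, and fix all variables of $(\BB,\omega)$ other than $s_v$ and $\xi_v$.
These two variables affect no mark outside $v$. Write $P_{s,\xi}$ for $P_X$ when
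$(s_v,\xi_v)=(s,\xi)$, and let $d_v$ be the Hellinger diameter of this family. Let
$\bar P_s$ be the average of $P_{s,\xi}$ over $\xi$, and let $\iota_v(s)$ be the
average over $\xi$ of the divergence of $P_{s,\xi}$ from $\bar P_s$.

There are at most $2^n$ values of $\xi$, so $h(P_{s,\xi},\bar P_s)^2\le2^n\iota_v(s)$
for each of them. By \eqref{eq:marks}, the pairs $(s,(1,\dots,1))$ and
$(s+1,(0,\dots,0))$ give the same marks. The subfamilies for consecutive values of $s$
therefore intersect, and
\begin{equation}\label{eq:diam}
d_v\le\sum_{s\in\zz_{2n}}2\sqrt{2^n\iota_v(s)}
=4n\,2^{n/2}\;\ee_{s_v}\sqrt{\iota_v(s_v)}.
\end{equation}
The average of $\iota_v(s_v)$ over $\xi_{J\setminus\{v\}}$ is
$I_{\DD}(\Pi;\xi_v\mid\xi_{J\setminus\{v\}})$. By the chain rule, this is at most
$I_{\DD}(\Pi;\xi_V\mid\xi_{J\setminus V})$.

Now pass from $X$ to $Y_{n-1}$ by redrawing one spare site at a time. Given $\BB$ and
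all the orders, every intermediate assignment has the same law as $X$. The triangle
inequality gives $\Delta_{n-1}\le\ee\sum_{v\in V}d_v$. By \eqref{eq:diam}, Jensen's
inequality and Lemma~\ref{lem:information},
\[
\Delta_{n-1}\le\tfrac12(2n^2)^{n-1}\cdot4n\,2^{n/2}\sqrt{c\,(p-2)^{-(n-1)}}.
\]
Squaring completes the proof. \done

\noindent\textbf{Proof of the lower bound in Theorem~\ref{thm:main}.}
Lemmas~\ref{lem:relocate} and~\ref{lem:base} give
\[
\frac1{18}\le\Delta_0^2\le(8n^2)^{n-1}\Delta_{n-1}^2
\le8n^2\,c\left(\frac{64n^6}{p-2}\right)^{n-1}.
\]
Since $144n^2\le576^{n-1}$, it follows that
\begin{equation}\label{eq:final}
c\ge\left(\frac{p-2}{36864\,n^6}\right)^{n-1}.
\end{equation}

Given $m\ge(5n)^9$, take $p=\lfloor m/(20n^3)\rfloor$, so that $p-2\ge m/(40n^3)$.
Enlarge $\Act$ to exactly $m$ actions. Each added action gives its user reward $0$ and
affects the other players exactly as one fixed original action does. An added action is
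never a best response, and fixing a player at it induces the same subgame as fixing the
player at that original action. So the ISP and $\ba_\star$ are preserved. Each player
can make this enlargement privately, so \eqref{eq:final} applies to protocols for $m$
actions. The bound follows from $40\cdot36864<5^9$. \done

\section{A Protocol with the Matching Exponent}\label{sec:upper}

The upper bound is an application of repeated random filtering, in the spirit of the
set disjointness protocol of H{\aa}stad and Wigderson \cite{HW}.

\medskip
\noindent\textbf{Proof of the upper bound in Theorem~\ref{thm:main}.}
Consider one of the $m^{n-2}$ faces $F$ with $S(F)=\{1,2\}$. The \emph{candidates} of
player~1 are the $m$ profiles of $F$ at which it is satisfied, indexed by the action of
player~2. The candidates of player~2 are defined symmetrically. By the ISP, the two
lists have exactly one profile in common. The indices of the surviving candidates will
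always be public.

In one round, the common random string selects a uniformly random function
$H:F\to\{0,1\}$. Player~1 writes the value of $H$ at each of its surviving candidates.
Player~2 keeps a candidate $\ba$ only if index $a^2$ survives on the list of player~1
and the bit written for this index equals $H(\ba)$. It reports its decisions with one
bit per candidate. The two players then exchange roles, using a fresh function.

The common candidate always survives. Any other candidate survives a round with
conditional probability at most $1/2$. A round that begins with $f\ge1$ such candidates
costs at most $2(f+2)\le6f$ bits, and initially $f<2m$. So at most $24m$ bits are
written, in expectation, before each list has a single entry. The two remaining indices
identify the equilibrium of $F$. Each other player then writes one bit to say whether
it is satisfied there.

Doing this for every such face finds $\ba_\star$ with at most
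$(24m+n)m^{n-2}\le25m^{n-1}$ bits in expectation. By Markov's inequality, stopping
after $75m^{n-1}$ bits causes failure with probability at most $1/3$. \done

\section{Implications for Multi-Agent Learning}\label{sec:learning}

Suppose that $\Gamma$ is played in periods $t=1,2,\dots$. In an \emph{uncoupled
learning procedure}, the action $a^i_t$ is an arbitrary function of $r^i$, the history
$\ba_1,\dots,\ba_{t-1}$, and private and common randomness. This includes best response
dynamics, fictitious play, regret testing \cite{FY}, the satisficing Markov chain of
\cite{GenWAG}, and all payoff-based algorithms. Let $\tau$ be the first period in which
$\ba_t=\ba_\star$.

\begin{corollary}\label{cor:time}
Let $n\ge2$ and $m\ge(5n)^9$. For every uncoupled learning procedure, there is an ISP
game with $n$ players, $m$ actions and rewards in $\{0,1\}$ in which
\[
\ee\,\tau\ \ge\ \frac{1}{3n(\lceil\log_2m\rceil+1)}\left(\frac{m}{(5n)^9}\right)^{n-1}.
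\]
\end{corollary}

\pf Simulate the procedure on the board. In each period, the players write their actions
and then one bit each to say whether they are satisfied. This costs
$b=n(\lceil\log_2m\rceil+1)$ bits per period and reveals $\ba_\star$ at time $\tau$. Let
$B$ be the lower bound in Theorem~\ref{thm:main}, and let $T$ be the largest integer
with $Tb<B$. In some ISP game with rewards in $\{0,1\}$, we must have
$\pp(\tau\le T)<2/3$. In that game, $\ee\,\tau\ge(T+1)/3\ge B/(3b)$. \done

We compare this with \emph{satisficing with inertia}, the revision rule underlying the
learning algorithm of \cite{GenWAG}. In each period, a satisfied player keeps its
action. Each unsatisfied player independently draws a uniformly random action with
probability $1/n$, and otherwise keeps its action.

\begin{corollary}\label{cor:optimal}
In every ISP game and from every initial profile, satisficing with inertia has
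$\ee\,\tau\le1+n(enm)^n$. For $n\ge2$ and $m\ge(5n)^9$, its worst-case expected hitting
time over ISP games is therefore within a factor $n^{O(n)}m\log m$ of the best attainable
by any uncoupled learning procedure.
\end{corollary}

\pf At $\ba\ne\ba_\star$, take the player $i$ given by Lemma~\ref{lem:short}. With
probability at least $\frac1{nm}(1-\frac1n)^{n-1}\ge\frac1{enm}$, this player moves to
$a^i_\star$ and no other player moves. From any profile, $\ba_\star$ is thus reached
within $n$ periods with probability at least $(enm)^{-n}$. This proves the first claim,
and the second follows from Corollary~\ref{cor:time}. \done

For example, if $n\to\infty$ and $\log m/\log n\to\infty$, then satisficing with inertia
and the best uncoupled procedure both have worst-case expected hitting time
$|\bA|^{1\pm o(1)}$.

\section{Conclusion}

We have shown that, in general-sum games with $m\ge(5n)^9$ actions, uniqueness of
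equilibrium in every induced subgame leaves the communication complexity of finding
equilibrium at $m^{n-1}$, up to a factor $n^{O(n)}$. The induced subgame property gives
short satisficing paths and almost sure convergence, but a guarantee of fast convergence
requires further assumptions.

Our proof leaves three cases open. It gives no bound when the number of actions is
constant and the number of players grows. It does not treat team games or potential
games with the ISP. It also does not apply when equilibrium is required to be unique
under all restrictions of the action sets, as in \cite{FJS}.

\end{document}
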